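# Hidden Variables and Reliability in Inductive Inference of Differential Equations

Claude

*Autonomous unpublished manuscript*

Which laws can a machine discover from measurements of increasing precision, and when can it be trusted to abandon a wrong one? We answer these questions for the solutions of polynomial differential equations. With rational constants, all of them are inferable in the limit. They are reliably inferable when every variable is observed, but a single hidden variable makes reliable inference impossible. This threshold accounts for the whole difference between the classical criteria: a class of recursive functions is in Ex iff it can be computably interpolated by solutions with one hidden variable, and it is in RelEx iff no hidden variable is needed. One fixed equation serves for all classes, and it also characterizes RefEx. With arbitrary real constants, fully observed systems remain reliably inferable up to their constants, whereas one hidden variable defeats every learner unless the size of the system is bounded in advance.

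## 1. Introduction

A scientist in search of a law sees only approximate values, and usually of only some of the quantities involved. Hirowatari and Arikawa modeled the first limitation by *inductive inference of recursive real-valued functions* (see [1, 10]). A machine receives ever smaller boxes around points of a graph, and it must converge to an algorithm for the function.

Three criteria of success come from the discrete theory. The criterion Ex is Gold's *identification in the limit* [7]. The criterion RelEx [2, 17] adds *reliability*: the machine never settles on a wrong conjecture, even for a target outside its hypothesis space. The criterion RefEx [13], which goes back to Mukouchi and Arikawa [18], adds *refutability*: the machine announces that it has failed.

Hirowatari, Hirata, Miyahara and Arikawa [11] carried the last two criteria over to real-valued functions and proved that RealRefEx ⊊ RealRelEx ⊊ RealEx. Their separating classes are stair and line functions of discrete classes. In particular, their class without a reliable learner consists of functions whose value at 0 is their own program. This leaves open where the laws that scientists actually use lie in the hierarchy.

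The same doubt is old in the discrete theory. Separations by self-reference have been criticized as unrealistic, and it has been suspected that natural classes need nothing beyond identification by enumeration (see [6, 25]). Fulk [6] refuted a formal version of this suspicion, due to Bārzdiņš. The closest work to ours is that of Stephan and Zeugmann [23]. Without self-reference, they separated enumeration, RelEx and Ex by classes of approximations to nonrecursive sets. Those classes are still defined in terms of computation.

In this paper, we take as hypothesis space the solutions of $x'=F(x)$ with $F$ polynomial, of which some coordinates are observed and the others are *hidden*. Our first result is the classification in **Table 1**.

**Table 1** Inferability of polynomial differential equations. Each negative entry holds with one hidden variable and suitably many observed ones, and also with one observed variable and a fixed number of hidden ones.

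| Constants | No hidden variable | Hidden variables |
|---|---|---|
| rational | reliably inferable | inferable, but not reliably |
| real, size bounded | reliably inferable up to constants | inferable up to constants, but not reliably for large bounds |
| real, size unbounded | reliably inferable up to constants | not inferable up to constants |

The reason for the threshold is that a solution can cease to exist only by escaping to infinity. The data expose the escape of an observed variable. For a hidden variable, no machine can tell an escape from a long excursion.

Our second result is a converse. A class of recursive functions is in Ex iff it can be computably interpolated by solutions with rational constants and one hidden variable. It is in RelEx iff this can be done with no hidden variable. RefEx has a similar description. Thus every problem solvable under these criteria is a problem of fitting one fixed differential equation. This differs from the completeness results of Freivalds, Kinber and Smith [5]. Their reductions may decode conjectures freely, so that even an enumerable class is complete for Ex. Here conjectures are decoded by rounding.

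The main tool is a polynomial vector field whose solutions follow any recursive function, within any recursive tolerance, for exactly a prescribed lifetime, and from *rational* initial values (Theorem 1). Polynomial equations were known to simulate Turing machines and to have an undecidable blow-up problem [8]. Bournez and Pouly [4] constructed an equation whose solutions approximate every continuous function, but it stores the target in irrational initial values. Our construction is independent of theirs. It builds on Richardson's method [21] of testing Diophantine equations with elementary functions.

Work on *identifiability* [12, 20, 22] asks whether solutions determine an equation, and how stably. Our question is whether a machine can converge to a correct description, and do so reliably.

## 2. Polynomial Systems and Their Trajectories

In this section, we define our hypothesis spaces and collect standard facts about them.

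We write $N$, $Q$ and $R$ for the natural, rational and real numbers, $R_+$ for $[0,\infty)$, and $|\cdot|$ for the Euclidean norm. A real function is *recursive*, or *computable*, if an algorithm turns arbitrarily accurate approximations of the argument into such approximations of the value [24]. On the domains used below, this agrees with the notion in [10, 11]. An open set is *r.e.* if it is the union of a recursively enumerable family of rational balls. A set is *definable* if it is a Boolean combination of polynomial inequalities over $Q$. First-order statements about definable sets are decidable, by Tarski's theorem.

**Definition 1** A *system* is a pair $(F,a)$ of a polynomial vector field $F$ on $R^n$ and a point $a\in R^n$. It is *rational* if $a$ and the coefficients of $F$ are rational. Its *solution* is the maximal solution $x:[0,b)\to R^n$ of $x'=F(x)$, $x(0)=a$, and $b$ is its *lifetime*. For a given $k\le n$, its *output* is $(x_1,\dots,x_k)$, and the other $n-k$ variables are *hidden*. An output with $b=\infty$ is a *trajectory*.

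**Definition 2** By $\mathcal D^k_m(R)$ we denote the class of all trajectories with $k$ observed and at most $m$ hidden variables, and by $\mathcal D^k_m(Q)$ the class of those that come from rational systems. The subscript $*$ denotes the union over all $m$.

A solution with finite lifetime is unbounded. Solutions are analytic, so two outputs with the same germ at 0 agree wherever both are defined. We also use two facts from computable analysis.

**(P1)** The set of all $(F,a,t)$ with $t<b$ is r.e. open relative to $t\ge0$, and $x(t)$ is computable on it, uniformly in the dimension and the degree (see [9]).

**(P2)** Let $C$ be a compact definable set and $O$ an open set enumerated by an oracle. Then $C\subseteq O$ is semidecidable, by searching for a finite subcover. If a computable map with r.e. open domain is defined and constant on $C\setminus O\neq\emptyset$, then this constant is computable from the oracle. Indeed, we can search for a small ball whose preimage, together with $O$, covers $C$.

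The next lemma is a well-known use of ascending chains of ideals (see [19]).

**Lemma 1** *(1) It is decidable whether the outputs of two rational systems have the same germ.*

*(2) For each field $F$ with rational coefficients, there is a polynomial map $J$ over $Q$ such that the outputs of $(F,a)$ and $(F,a')$ have the same germ iff $J(a)=J(a')$.*

*Proof.* Run the two systems side by side. Let $\mathcal L$ be the derivation along the product field, and let $u_1,\dots,u_k$ be the differences of corresponding output variables. The ideals $\mathfrak a_r=(\mathcal L^ju_i: j\le r,\ i\le k)$ over $Q$ increase, so we can compute an $r$ with $\mathfrak a_{r+1}=\mathfrak a_r$. This ideal is closed under $\mathcal L$. Hence the outputs have the same germ iff their derivatives at 0 agree up to order $r$. This gives (1). For (2), let $J(a)$ list these derivatives. □

## 3. Inductive Inference of Trajectories

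In this section, we fix the data and the criteria of success.

**Definition 3** Let $h$ be a continuous function from an interval to $R^k$. An *example* of $h$ is a nondegenerate closed rational box $I\times B\subseteq R\times R^k$ that meets the graph of $h$. It is *strict* if its interior meets the graph. A *presentation* of $h$ is a sequence of examples in which each point of the graph lies in arbitrarily small boxes.

Any list of all strict examples is a presentation, and it can be enumerated from an algorithm for $h$. An *inductive inference machine* (*IIM*) is a total recursive map from finite sequences of boxes to programs, called *conjectures*. A refuting machine may also output the symbol $\perp$.

**Definition 4** Let $\mathcal T$ be a class of recursive functions from $R_+$ to $R^k$. An IIM *infers* $h$ if, on each presentation of $h$, its conjectures converge to an algorithm for $h$. We write $\mathcal T\in$ RealEx if some IIM $\mathcal M$ infers every member of $\mathcal T$. Furthermore:

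1. $\mathcal T\in\mathrm{RealRelEx}_+$ if $\mathcal M$ can be chosen *reliable*. This means that whenever it converges on a presentation of a recursive $h:R_+\to R^k$, the limit computes $h$.
2. $\mathcal T\in\mathrm{RealRefEx}_+$ if $\mathcal M$ can be chosen *refuting*. This means that for each recursive $h:R_+\to R^k$, either $\mathcal M$ infers $h$ without ever outputting $\perp$, or it converges to $\perp$ on each presentation of $h$.

The subscript records that all targets are defined on $R_+$, just as targets are total in the discrete theory. The criteria RealRelEx and RealRefEx of [11] also make demands on partial targets. Hence our negative results hold for them too.

Let $\mathcal R$ be the class of all recursive functions from $N$ to $N$, let $\varphi_e$ be the function computed by program $e$, and let $g[n]=(g(0),\dots,g(n))$. The criteria Ex, RelEx and RefEx for subclasses of $\mathcal R$ are defined in the same way, with total machines that read $g[0],g[1],\dots$. The class of all $\{0,1\}$-valued recursive functions is not in Ex [7], and RelEx ≠ Ex [2, 14].

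**Definition 5** An *interpolator* is an oracle algorithm $\Theta$ that, for some fixed $k$, computes from every $g\in\mathcal R$ a function $\Theta g:R_+\to R^k$ such that
$$|(\Theta g)_1(n)-g(n)|\le 1/4\qquad(n\in N).$$

For instance, the map from $g$ to its *line function* $\bar g$, which is linear between consecutive integers, is an interpolator.

A trajectory with real constants need not be recursive. For such a target we ask for a finite law whose constants are then measured on a bounded interval.

**Definition 6** An *extrapolator* for $h:R_+\to R^k$ is an oracle algorithm that computes $h$ from every presentation of $h|_{[0,1]}$. An IIM infers a class *up to constants* if it converges to an extrapolator for $h$ on each presentation of each member $h$. It does so *reliably* if, whenever it converges on a presentation of a continuous $h:R_+\to R^k$, the limit is an extrapolator for $h$.

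## 4. Properties of Trajectories

In this section, we give the learning machines, construct the programmable vector field, and derive interpolators from it. We treat real constants at the end of the section.

### 4.1 Rational Systems

An example $I\times B$ *contradicts* a system if $I\cap R_+\subseteq[0,b)$ and the output avoids $B$ on $I\cap R_+$. By (P1), the systems contradicted by a presentation form an open set that can be enumerated from the presentation. A presentation of $h$ contradicts a system iff the output differs from $h$ at a point where both are defined.

Given an effective list of rational systems, *elimination* works as follows. After $n$ examples, it searches for $n$ steps for contradictions to the first $n$ systems, and it selects the first system not found to be contradicted. The selection converges iff some listed system is never contradicted, and then it converges to such a system.

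**Lemma 2** $\mathcal D^k_0(Q)\in\mathrm{RealRelEx}_+$.

*Proof.* Apply elimination to all rational systems of dimension $k$. Conjecture a solver for the selected system, using different programs for different systems. This converges on every member of the class.

Suppose that it converges on a presentation of a continuous $h:R_+\to R^k$. The final solution equals $h$ on $[0,b)$. If $b$ were finite, $h$ would be unbounded on $[0,b]$. Hence $b=\infty$ and the conjecture is correct. □

**Lemma 3** $\mathcal D^k_*(Q)\in\mathrm{RealEx}$.

*Proof.* Apply elimination to all rational systems of dimension at least $k$. Conjecture the union of the outputs of all rational systems that have the same output germ as the selected one. By analyticity this union is a function. By Lemma 1 and (P1), we can compute it at $t$ by searching for such a system that lives beyond $t$.

For a target $h\in\mathcal D^k_*(Q)$, the selection converges to a system whose output has the germ of $h$. That system may have a finite lifetime, but the union is $h$. □

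### 4.2 Gates

We construct an elementary function that opens repeatedly inside a given r.e. open set and is almost closed elsewhere.

Let $U\subseteq R^3$ be r.e. open. Let $W_U$ be the set of integer vectors $(n_0,\dots,n_3)$ such that $n_0\ge1$ and
$$\{z:|n_0z-(n_1,n_2,n_3)|\le3\}\subseteq U .$$
By compactness, $W_U$ is r.e. uniformly in $U$. Every r.e. relation is Diophantine [16]. Hence there is one integer polynomial $P(\nu,\xi_0,\dots,\xi_l)$, with $l\ge3$, that has the following property. From an index of $U$ we can compute a *code* $\nu\in N$ such that $W_U$ is the projection of the integer zeros of $P(\nu,\cdot)$ to the first four coordinates.

Let $K=c(1+\nu^2+|\xi|^2)^c$, where the integer $c\ge1$ is so large that
$$|P(\nu,\xi)-P(\nu,\xi')|\le K|\xi-\xi'|_\infty\quad\text{whenever }|\xi-\xi'|_\infty\le1 .$$
For $s\ge0$ and $z\in R^3$, put
$$w=\frac1{1+s},\qquad p=2\arctan s,\qquad \xi_i=\frac{\sin(s^{i+2})}{\sin^2s+w},\qquad L=20K(1+|z|^2),$$
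$$\Phi=|\xi_0z-(\xi_1,\xi_2,\xi_3)|^2+16P(\nu,\xi)^2+L^2\Big(\sum_{i=0}^l\sin^2(p\xi_i)+w^2(1+|\xi|^2)\Big),$$
$$G(\nu,s,z)=\frac1{1+\exp(s(\Phi-1))}.$$

**Lemma 4** *Let $\nu$ be a code of $U$.*

*(1) If $\mathrm{dist}(z,R^3\setminus U)\le w$, then $G(\nu,s,z)\le e^{-s}$.*

*(2) If a continuous curve $z(s)$ converges to a point of $U$ as $s\to\infty$, then $\int_0^\infty G(\nu,s,z(s))\,ds=\infty$.*

*Proof.* (1) It suffices to show that $\Phi<4$ implies $\mathrm{dist}(z,R^3\setminus U)>w$. If $\Phi<4$, then
$$|\xi_0z-(\xi_1,\xi_2,\xi_3)|<2,\quad |P(\nu,\xi)|<\tfrac12,\quad|\sin p\xi_i|<\tfrac2L,\quad w\sqrt{1+|\xi|^2}<\tfrac2L .$$
Since $0<\pi-p=\int_s^\infty 2\,du/(1+u^2)\le4w$, we get $|\sin\pi\xi_i|<10/L$. Thus a nearest integer vector $n$ satisfies
$$|n-\xi|_\infty<\frac5L=\frac1{4K(1+|z|^2)} .$$
It follows that $|P(\nu,n)|<3/4$. Hence $P(\nu,n)=0$ and $(n_0,\dots,n_3)\in W_U$. Moreover,
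$$|n_0z-(n_1,n_2,n_3)|<2+\frac{|z|+\sqrt3}{4(1+|z|^2)}\le\frac52 ,$$
so the ball of radius $1/(2n_0)$ around $z$ lies in $U$. This radius exceeds $w$, because $n_0\le2\sqrt{1+|\xi|^2}<4/(Lw)\le1/(5w)$.

(2) Let $z^*$ be the limit. Choose a large $n_0$ and a lattice point $(n_1,n_2,n_3)$ within $\sqrt3/2$ of $n_0z^*$. This gives a member of $W_U$, which we extend to an integer zero $n$ of $P(\nu,\cdot)$. As a continuous function of independent variables $(w,p,\xi,z)$, the expression $\Phi$ is less than 1 at $(0,\pi,n,z^*)$. Hence $n$ has a neighborhood $X$ such that $G(\nu,s,z(s))\ge1/2$ for all large $s$ with $\xi(s)\in X$.

The map $(\theta,\theta_0,\dots,\theta_l,w)\mapsto(\sin\theta_i/(\sin^2\theta+w))_i$ takes the value $n$ at a point with $w=0$ and $\sin\theta\ne0$, and it is continuous there. Thus $\xi(s)\in X$ whenever $s$ is large and $(s,s^2,\dots,s^{l+2})$ lies, modulo $2\pi$, in a certain nonempty open subset of the torus. This curve is equidistributed by Weyl's criterion [15], since $\int_0^Se^{iq(s)}ds=o(S)$ for every nonconstant real polynomial $q$. Hence the set of these $s$ has infinite measure. □

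### 4.3 A Programmable Vector Field

**Theorem 1** *There are $d\geq 2$ and a polynomial vector field $F_*$ on $R^d$ with rational coefficients that have the following property. Let $A\subseteq N$ and $0<b\le\infty$. Let $f:[0,b)\to R$ and $\varepsilon:R_+\to R_+$ be computable relative to $A$, with $\varepsilon$ positive exactly on $[0,b)$. From the oracle $A$ and programs for $f$ and $\varepsilon$, we can compute a point $a\in R^d$ such that:*

1. *the solution $x$ of $(F_*,a)$ has lifetime exactly $b$;*
2. *on $[0,b)$ we have $|x_1-f|<\varepsilon$, and $|x_i|<\varepsilon$ for $1<i<d$;*
3. *if $A$ is finite, then $a$ is rational.*

*Proof.* We steer a point $(T,Y)$ through a tube around the graph of $f$, and afterwards we make $T$ the time.

Extend $f$ and $\varepsilon$ to negative arguments by their values at 0. Define
$$V=\{(t,y):t<b,\ |y-f(t)|<\varepsilon(t)\},\qquad V_0=\{(t,y)\in V:|y-f(t)|<\varepsilon(t)/2\},$$
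$$V_+=\{(t,y)\in V:y<f(t)\},\qquad V_-=\{(t,y)\in V:y>f(t)\}.$$
These sets are r.e. open relative to $A$, uniformly in the programs.

Put $\alpha_A=\sum_{i\in A}3^{-i}$. For a binary string $\gamma$ of length $r$, let $\alpha_\gamma$ be the corresponding finite sum and $I_\gamma=(\alpha_\gamma-3^{-r},\alpha_\gamma+2\cdot3^{-r})$. Then $\alpha_A\in I_\gamma$ iff $\gamma$ is an initial segment of $A$. For $j\in\{0,+,-\}$, let $U_j$ be the union of all $D\times I_\gamma$ such that the enumeration of $V_j$ lists the disc $D$ using only the oracle answers $\gamma$. Then $U_j\subseteq R^3$ is r.e. open without an oracle, and its slice at height $\alpha_A$ is $V_j$. Let $\nu_j$ be a code of $U_j$.

Using $A$, find rationals $y_0$ and $0<\kappa<1/3$ such that the closed disc of radius $3\kappa$ around $(0,y_0)$ lies in $V$. Let $Z(s)=(T(s),Y(s))$ solve
$$\frac{dT}{ds}=\kappa G_0,\qquad \frac{dY}{ds}=\kappa(G_+-G_-),\qquad Z(0)=(0,y_0),$$
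where $G_j=G(\nu_j,s,(T,Y,\alpha_A))$. The right-hand sides are analytic and bounded, so $Z$ exists for all $s\ge0$. Put $\rho(s)=\mathrm{dist}(Z(s),R^2\setminus V)$. By Lemma 4(1),
$$G_j\le e^{-s}\quad\text{if }Z\notin V_j\text{ or }\rho\le w. \tag{1}$$

*Step 1: $\rho(s)>3\kappa e^{-s}$ for all $s$.* This holds at 0. Suppose that equality first occurs at $s_1$. Since $3\kappa e^{-s_1}<1/(1+s_1)$, we have $\rho<w$ on some interval $[s_0,s_1]$ with $s_0<s_1$. By (1), $|dZ/ds|\le2\kappa e^{-s}$ there. Hence
$$\rho(s_0)\le3\kappa e^{-s_1}+2\kappa(e^{-s_0}-e^{-s_1})<3\kappa e^{-s_0},$$
which contradicts the choice of $s_1$. In particular, $Z$ stays in $V$.

*Step 2: $T(s)\to b$.* The function $T$ is increasing. Suppose that its limit $T^*$ is less than $b$, and put $y^*=f(T^*)$.

Let $\eta>0$. For large $s$ we have $|f(T)-y^*|<\eta$. Then (1) gives $dY/ds\le\kappa e^{-s}$ when $Y\ge y^*+\eta$, and $dY/ds\ge-\kappa e^{-s}$ when $Y\le y^*-\eta$. Thus $\max(|Y-y^*|,\eta)+\kappa e^{-s}$ is eventually nonincreasing. As $\eta$ is arbitrary, $|Y-y^*|$ converges. Since $Y$ is continuous, $Z$ converges to a point $Z^*=(T^*,Y^*)$ with $|Y^*-y^*|\le\varepsilon(T^*)$.

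If $Z^*\in V_0$, then $T$ is unbounded by Lemma 4(2), which is false. So $Y^*\ne y^*$, and by symmetry we may assume $Y^*>y^*$. Then $Z\notin V_+$ for large $s$, so $G_+$ is integrable. If $Z^*\in V_-$, then Lemma 4(2) gives $Y\to-\infty$, which is also false. Hence $Y^*=y^*+\varepsilon(T^*)$.

It follows that $Z\notin V_0\cup V_+$ from some $s_2$ on. By (1), both $T^*-T(s_2)$ and $Y^*-Y(s_2)$ are at most $\kappa e^{-s_2}$. By Step 1, the point $(T^*,Y(s_2)+\kappa e^{-s_2})$ lies in $V$. Thus $Y^*<y^*+\varepsilon(T^*)$, a contradiction.

*Step 3: polynomial form.* Let $\Phi_j$ be the value of $\Phi$ occurring in $G_j$, and let $E_j=\exp(s(\Phi_j-1))$. Let $v$ be the vector with first entry $Y$ and further entries
$$T,\ \ s,\ \ w,\ \ p,\ \ \frac1{1+s^2},\ \ \frac1{\sin^2s+w},\ \ \sin s^i,\ \cos s^i\ \ (1\le i\le l+2),$$
$$\sin p\xi_i,\ \cos p\xi_i\ \ (0\le i\le l),\ \ E_j,\ \ G_j,\ \ e^s/\kappa,\ \ \nu_j,\ \ \alpha_A,\ \ \kappa,\ \ 1/\kappa .$$
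The $\xi_i$ and $\Phi_j$ are polynomials in entries other than the $E_j$ and $G_j$. By the chain rule, $dv/ds$ is therefore a polynomial in $v$ over $Q$, and this polynomial does not depend on $A$, $f$ or $\varepsilon$. All arguments of $\sin$, $\cos$, $\exp$ and $\arctan$ vanish at $s=0$. Hence every entry of $v(0)$ is rational, except possibly $\alpha_A$.

By Step 2, $t=T(s)$ is a change of time from $[0,\infty)$ onto $[0,b)$. Its inverse satisfies $ds/dt=(1+E_0)/\kappa$, again a polynomial in $v$. Thus $dv/dt=H(v)$ on $[0,b)$ for a fixed polynomial field $H$ over $Q$. We have $|v_1-f(t)|<\varepsilon(t)$, and $|v|\to\infty$ as $t\to b$. Since $3\kappa e^{-s}<\rho(s)\le\varepsilon(t)$, we also have
$$|v|\ge e^s/\kappa>1/\varepsilon(t). \tag{2}$$

*Step 4: one large variable.* Put $\lambda=1+|v|^2$, $\mu=1/\lambda$, $u=\mu v$ and $x=(v_1,u,\mu,\lambda)$. Then
$$v_1'=H_1(v),\qquad\lambda'=2v\cdot H(v),\qquad\mu'=-\mu^2\lambda',\qquad u'=\mu H(v)+\mu'v .$$
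Substituting $v=\lambda u$ turns the right-hand sides into polynomials in $x$, which define $F_*$. As $\lambda\to\infty$ for $t\to b$, the lifetime is $b$. By (2), $|u|$ and $\mu$ are at most $1/|v|<\varepsilon$. Finally, $x(0)$ is computable from $A$, and it is rational whenever $\alpha_A$ is. □

For $k\le d$, let $\mathcal U^k$ be the class of trajectories of $F_*$ with rational initial values and $k$ observed variables. Then $\mathcal U^k\subseteq\mathcal D^k_{d-k}(Q)$.

### 4.4 Interpolators

We let the oracle $A$ record the mind changes of a learner, so that success makes the initial value rational. Such records are used in [5]. The idea that a reliable learner bounds the waiting time for its own conjectures is due to Blum and Blum [2].

**Lemma 5** *For each discrete machine $M$, there are an oracle program $\psi$ and sets $A(g)\subseteq N$, uniformly decidable from $g$, such that:*

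1. *$\psi^{A(g)}$ is a restriction of $g$ that is defined at 0 and 1;*
2. *if $M$ identifies $g$, then $A(g)$ is finite and $\psi^{A(g)}=g$;*
3. *if $M$ does not converge on $g$, then $\psi^{A(g)}=g$.*

*Proof.* Put $e_n=M(g[n])$. Call $n$ *active* if $n\le1$, or $e_n\ne e_{n-1}$, or $\varphi_{e_n}(i)$ halts within $n$ steps with a value other than $g(i)$ for some $i\le n$. Let $A(g)$ consist of $2n$ and $2\langle g[n]\rangle+1$ for all active $n$, where $\langle\cdot\rangle$ codes finite sequences. From $A(g)$ we can decide whether $n$ is active, and if so we can recover $g[n]$. We can also recover every $e_n$ from the last active number up to $n$.

On input $i$, the program $\psi$ searches for $n\ge i$ such that $n$ is active or $\varphi_{e_n}(i)$ halts within $n$ steps. If $n$ is active, it returns $g(i)$. Otherwise it returns $\varphi_{e_n}(i)$, which equals $g(i)$ because $n$ is inactive. The search ends if infinitely many numbers are active, or if the final conjecture is total. If $M$ identifies $g$, only finitely many numbers are active. □

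**Lemma 6** *(1) If $\mathcal S\in\mathrm{RelEx}$, then some interpolator maps $\mathcal S$ into $\mathcal U^d$.*

*(2) If $\mathcal S\in\mathrm{Ex}$, then some interpolator maps $\mathcal S$ into $\mathcal U^{d-1}$.*

*Proof.* Apply Lemma 5 to a machine $M$ that witnesses the assumption. Let $g\in\mathcal R$ and $A=A(g)$.

(1) Since $M$ is reliable, it either identifies $g$ or does not converge on it. In both cases $\psi^A=g$, so one fixed program computes $\bar g$ from $A$. Apply Theorem 1 with $f=\bar g$ and $\varepsilon=1/4$, and let $\Theta g$ be the solution. It is computable from $g$ by (P1). For $g\in\mathcal S$, the set $A$ is finite, so $\Theta g\in\mathcal U^d$.

(2) Let $\tau_n\le\infty$ be the number of steps needed to compute $\psi^A(0),\dots,\psi^A(n)$. Put $b=\sup\{n:\tau_n<\infty\}\ge1$ and
$$\varepsilon(t)=\frac14\sum_{n\ge1}2^{-n-\tau_n}\min(1,\max(0,n-t)).$$
The real number $2^{-\tau_n}$ is uniformly computable from $A$, even when $\tau_n=\infty$. Hence a fixed program computes $\varepsilon$ on $R_+$ from $A$. Moreover, $\varepsilon\le1/4$, and $\varepsilon$ is positive exactly on $[0,b)$. Another fixed program computes $f=\bar g|_{[0,b)}$ from $A$. Let $x$ be the solution given by Theorem 1, and define
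$$\Theta g(t)=\begin{cases}(x_1(t),\dots,x_{d-1}(t))&\text{if }t<b,\\ (\bar g(t),0,\dots,0)&\text{if }t\ge b.\end{cases}$$

For every $t$, each coordinate of $\Theta g(t)$ is within $\varepsilon(t)$ of that of $(\bar g(t),0,\dots,0)$. To compute it within $\delta$, wait until $\varepsilon(t)<\delta/2$ or $\varepsilon(t)>0$ is verified. In the first case, approximate $(\bar g(t),0,\dots,0)$. In the second case $t<b$, and we use (P1). Thus $\Theta$ is an interpolator. For $g\in\mathcal S$, the set $A$ is finite and $b=\infty$, so $\Theta g\in\mathcal U^{d-1}$. □

**Lemma 7** *Let an interpolator $\Theta$ map $\mathcal S$ into $\mathcal T$. If $\mathcal T\in\mathrm{RealEx}$, then $\mathcal S\in\mathrm{Ex}$. If $\mathcal T\in\mathrm{RealRelEx}_+$, then $\mathcal S\in\mathrm{RelEx}$.*

*Proof.* While reading $g\in\mathcal R$, generate a presentation of the recursive function $\Theta g$ and feed it to the IIM. Convert each conjecture into a program that evaluates its first coordinate at $n$ within $1/8$ and rounds the result. By padding, we make this conversion injective. The new machine converges iff the IIM does, and an algorithm for $\Theta g$ is converted into a program for $g$. □

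### 4.5 Real Systems

**Lemma 8** *$\mathcal D^k_0(R)$ is reliably inferable up to constants.*

*Proof.* Let $C_r$ be the compact box of systems of dimension $k$ and degree at most $r$ whose coefficients and initial values lie in $[-r,r]$. Eliminate $r$ when all of $C_r$ is found to be contradicted, which is semidecidable by (P2). For the least remaining $r$, conjecture the program $\mathcal E_r$ described below, where different $r$ give different programs. This converges on every member of the class.

Suppose that $r$ survives on a presentation of a continuous $h$. As in Lemma 2, $h$ is the solution of a system in $C_r$. Let $O$ be the set of systems contradicted by a given presentation of $h|_{[0,1]}$. Then $C_r\setminus O\ne\emptyset$. Every system in this set has the germ of $h$, so its solution equals $h$ throughout its lifetime, which is therefore infinite. The program $\mathcal E_r$ computes the common value at $t$ by (P1) and (P2). □

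With hidden variables, some systems that fit the data may blow up, so this argument fails. We use Hardt's theorem instead [3, Theorem 9.3.2]. For a polynomial map $J$ over $Q$, it partitions the target space into finitely many definable sets $\Sigma$, over each of which $J$ is homeomorphic to the projection of a product. (Apply it over the real algebraic numbers and transfer to $R$.) In particular, $J:J^{-1}(\Sigma)\to\Sigma$ is an open map. After refinement into cells, each $\Sigma$ is locally closed.

**Lemma 9** *Fix $k$ and a bound on the dimension and the degree. The trajectories of all real systems within this bound are inferable up to constants.*

*Proof.* Pad the dimension and treat the coefficients as constant hidden variables. Then all these systems have one common field $F$ over $Q$. Take $J$ from Lemma 1 and a partition as above.

A *candidate* is a pair $(\Sigma,C)$ with $C\subseteq J^{-1}(\Sigma)$ compact and definable. The candidates can be listed effectively. Eliminate one when all initial values in $C$ are found to be contradicted, and select the first remaining one.

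Let the target $h$ be the trajectory of $(F,a^*)$, and put $c=J(a^*)$. Some candidate survives. Indeed, for the $\Sigma$ containing $c$, the locally closed set $J^{-1}(\Sigma)$ meets a small closed rational box around $a^*$ in a compact set. For the final candidate $(\Sigma,C)$, some point of $C$ has the output germ of $h$, so $c\in\Sigma$.

We conjecture the following program for $(\Sigma,C)$. The points of $C$ not contradicted by a presentation of $h|_{[0,1]}$ are those with $J(a)=c$. Hence the program can compute $c$ by (P2). Given $t$ and $\delta>0$, it searches for a closed rational box $V$, an open rational box $W\ni c$, and an open rational ball $B$ of radius less than $\delta$ such that:

- (a) $W\cap\Sigma\subseteq J(V)$;
- (b) every solution starting in $V$ lives beyond $t$, and its output at $t$ lies in $B$.

Condition (a) is decidable, and (b) is semidecidable by (P1). If both hold, then $J(a)=c$ for some $a\in V$, and so $h(t)\in B$. The search succeeds, because a small box $V$ around $a^*$ satisfies (b) for some $B$, and the openness of $J$ over $\Sigma$ supplies $W$. □

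The bound in Lemma 9 cannot be dropped. The proof uses the locking sequences of [2].

**Lemma 10** *Neither $\mathcal D^5_1(R)$ nor $\mathcal D^1_5(R)$ is inferable up to constants, even by a learner that is not computable.*

*Proof.* For $0<\alpha<1$ and $u=t+1$, let
$$h_\alpha(t)=\Big(\frac{\sin^2\alpha u}{\sin^2u+\sin^2\alpha u},\ \sin u,\ \cos u,\ \sin\alpha u,\ \cos\alpha u\Big),$$
with removable singularities filled in.

First we check that $h_\alpha\in\mathcal D^5_1(R)$. For irrational $\alpha$, the denominator never vanishes, and we take its reciprocal as the hidden variable. For $\alpha=p/q$ in lowest terms, put $\theta=u/q$ and write $\sin n\theta=S_n(\cos\theta)\sin\theta$ with polynomials $S_n$. The first coordinate is $S_p^2/(S_p^2+S_q^2)$ evaluated at $\cos\theta$. This denominator never vanishes, since $p$ and $q$ are coprime and $|S_n(\pm1)|=n$. As $\theta$ is an integer combination of $u$ and $\alpha u$, the function $\cos\theta$ is a polynomial in the last four coordinates. So the reciprocal of the new denominator serves as the only hidden variable.

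We need two observations.

- (a) At $t=q\pi-1$, the first coordinate of $h_{p/q}$ is $p^2/(p^2+q^2)<1/2$. That of $h_\alpha$ is 1 for every irrational $\alpha$.
- (b) A strict example of $h_\beta$ is strict for all $h_\alpha$ with $\alpha$ near $\beta$, and likewise for the restrictions to $[0,1]$. This holds because $h_\alpha(t)$ is continuous in $\alpha$ whenever $\sin u\ne0$.

Suppose that $\mathcal M$ infers all $h_\alpha$ up to constants. For each irrational $\alpha$, there is a finite sequence $\sigma_\alpha$ of strict examples of $h_\alpha$ after which no further strict examples change the conjecture. Otherwise we could interleave mind changes with a list of all strict examples, and $\mathcal M$ would diverge on a presentation. By the Baire category theorem, there is a $\sigma$ such that $X=\{\alpha:\sigma_\alpha=\sigma\}$ is dense in some open interval. The program $\mathcal E=\mathcal M(\sigma)$ is an extrapolator for every $h_\alpha$ with $\alpha\in X$.

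By (b), this interval contains a rational $p/q$ such that $\sigma$ consists of strict examples of $h_{p/q}$. Again by (b), every finite sequence of strict examples of $h_{p/q}$ is strict for some $h_\alpha$ with $\alpha\in X$. Hence $\mathcal M$ converges to $\mathcal E$ on a presentation of $h_{p/q}$, and $\mathcal E$ is an extrapolator for $h_{p/q}$ too.

Run $\mathcal E$ at $t=q\pi-1$ with accuracy $1/8$, on a presentation of $h_{p/q}|_{[0,1]}$ by strict examples. It reads finitely many examples. These also begin a presentation of $h_\alpha|_{[0,1]}$ for some $\alpha\in X$. By (a), its answer cannot be correct for both functions.

The same argument applies to the first coordinates alone, which belong to $\mathcal D^1_5(R)$. □

## 5. Characterization and Comparison of Criteria

In this section, we combine the results of Section 4. We begin with the classical criteria.

**Theorem 2** *Let $\mathcal S\subseteq\mathcal R$.*

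1. *$\mathcal S\in\mathrm{Ex}$ iff some interpolator maps $\mathcal S$ into $\mathcal D^k_1(Q)$ for some $k$. The same holds with $\mathcal D^k_*(Q)$ in place of $\mathcal D^k_1(Q)$.*
2. *$\mathcal S\in\mathrm{RelEx}$ iff some interpolator maps $\mathcal S$ into $\mathcal D^k_0(Q)$ for some $k$.*
3. *$\mathcal S\in\mathrm{RefEx}$ iff there are an interpolator $\Theta$ and a polynomial field $F$ over $Q$ such that $\Theta g$ solves $x'=F(x)$ for each $g\in\mathcal S$, and $\Theta g(0)$ is rational for each $g\in\mathcal R$ for which $\Theta g$ solves this equation.*

*In all three statements, the single field $F_*$ suffices.*

*Proof.* Statements (1) and (2) follow from Lemma 6 in one direction, and from Lemmas 2, 3 and 7 in the other.

For (3), suppose that $\Theta$ and $F$ are given. The functions $g\in\mathcal R$ for which $\Theta g$ is a solution form a class in Ex by (1). We run a machine for this class. In parallel, we search for a rational $t\geq0$ with
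$$\Theta g(t)-\Theta g(0)\ne\int_0^tF(\Theta g(r))\,dr ,$$
and we output $\perp$ forever once one is found. This refutes exactly the remaining members of $\mathcal R$.

Conversely, let $M$ be a refuting machine for $\mathcal S$, and let $\mathcal S'\supseteq\mathcal S$ be the class that it identifies. Replacing an output $\perp$ on $g[n]$ by $n$ shows that $\mathcal S'\in\mathrm{RelEx}$. Let $\Theta_0$ be the interpolator constructed for $\mathcal S'$ in Lemma 6(1). Note that $\Theta_0g$ solves $x'=F_*(x)$ for every $g\in\mathcal R$.

Put $\eta(g)=2^{-n}$ if $M$ first outputs $\perp$ on $g[n]$, and $\eta(g)=0$ if it never does. This real number is computable from $g$. Obtain $\Theta g$ by adding $\eta(g)t$ to the last coordinate of $\Theta_0g$. If $g\in\mathcal S'$, then $\Theta g=\Theta_0g\in\mathcal U^d$. Otherwise $\Theta g$ differs from the solution with the same initial value, so it is not a solution. □

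**Theorem 3** *The following statements hold.*

1. *For every $k$, $\mathcal D^k_0(Q)\in\mathrm{RealRelEx}_+$ and $\mathcal D^k_*(Q)\in\mathrm{RealEx}$.*
2. *For $1\le k<d$, $\mathcal U^k\notin\mathrm{RealRelEx}_+$. In particular, $\mathcal D^{d-1}_1(Q)\notin\mathrm{RealRelEx}_+$ and $\mathcal D^1_*(Q)\in\mathrm{RealEx}\setminus\mathrm{RealRelEx}$.*
3. *$\mathcal D^d_0(Q)$ is not contained in any recursively enumerable class of functions defined on all of $R_+$, and it is not in $\mathrm{RealRefEx}_+$.*

*Proof.* Statement (1) is Lemmas 2 and 3.

(2) By Lemma 6(2) and projection, every class in Ex is mapped into $\mathcal U^k$ by an interpolator. If $\mathcal U^k$ were reliably inferable, then Lemma 7 would give Ex = RelEx.

(3) Let $h_0,h_1,\dots$ be a recursive enumeration of functions from $R_+$ to $R^d$. Choose $g\in\mathcal R$ with $g(n)>(h_n)_1(n)+1$ for all $n$. Theorem 1, with $A=\emptyset$, $f=\bar g$ and $\varepsilon=1/4$, gives a member of $\mathcal U^d$ that differs from every $h_n$.

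Next, the class contains all rational constant functions. Finitely many strict examples of a constant function are also examples of a rational one. A refuting machine for the class therefore refutes no recursive constant, and so it infers them all. Applied to the constants $(\alpha_A,0,\dots,0)$ with $A$ recursive, it identifies all $\{0,1\}$-valued recursive functions, which is impossible. □

**Theorem 4** *The following statements hold for inference up to constants.*

1. *$\mathcal D^k_0(R)$ is reliably inferable for every $k$.*
2. *The trajectories of real systems of bounded dimension and degree are inferable. They are not reliably inferable if $k<d$ and the bound admits $F_*$, even when only $d-k$ variables are hidden.*
3. *$\mathcal D^5_1(R)$ and $\mathcal D^1_5(R)$ are not inferable.*

*Proof.* By Lemmas 8, 9 and 10, only the negative part of (2) remains. Suppose that an IIM reliably infers $\mathcal U^k$ up to constants. Beside it, run elimination on the r.e. list of rational systems with lifetime greater than 1. Conjecture the current extrapolator, with its oracle supplied by the output of the selected system on $[0,1]$. Use different programs for different pairs.

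Both components converge on every member of $\mathcal U^k$. Whenever both converge, the oracle is a presentation of the target on $[0,1]$ and the extrapolator is correct. Hence $\mathcal U^k\in\mathrm{RealRelEx}_+$, contrary to Theorem 3. □

## 6. Conclusion

We have determined the inferability of polynomial differential equations from approximate data, as summarized in Table 1. These ordinary hypothesis spaces separate enumeration, reliable inference and inference in the limit. Conversely, one equation characterizes Ex, RelEx and RefEx, and the difference between the first two is whether its last variable is observed.

Two questions remain open. The dimension of $F_*$ depends on a universal Diophantine polynomial, and we do not know the least dimension in which a hidden variable destroys reliability. Also, the machine of Lemma 3 finds an algorithm for the whole trajectory, but the equation that it selects may be valid only for a finite time. We do not know whether a machine can always converge to a rational system with infinite lifetime.
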